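# Average-optimal Markov policies in weakly communicating controlled Markov set-chains with constant worst-case gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song, Hosaka and Kurano found, in a finite irreducible controlled Markov set-chain, a stationary policy whose interval of average rewards is not dominated by that of any other stationary policy. We allow all deterministic Markov policies to compete. A policy is valued by the smallest closed interval containing all limit points of its Cesàro averages, under all admissible sequences of transition matrices. For stationary and periodic policies this is the original criterion.

We assume only weak communication and a state-independent optimal worst-case gain; both hold in every unichain model. We prove that the maximal intervals form one concave frontier, common to all initial states. Each of its points is attained from all states at once by an average-optimal Markov policy.

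If all transition matrices are primitive, the stationary policy given by the left and right side optimality equations stays optimal in the Markov class for almost every reward function. In one primitive example, however, no eventually periodic policy is optimal. A second example, outside our assumption, has no optimal Markov policy at all.

**Keywords:** controlled Markov set-chains, average reward criterion, Markov policies, Pareto frontier, weak communication.

## 1 Introduction and notations

In a controlled Markov set-chain [9], the transition law may change at every step within a known set. The performance of a policy is therefore an interval, and policies are only partially ordered. The average criterion was studied under a uniform scrambling condition in [8] and under irreducibility in [12]. Theorem 4.1 of [12] derives from two optimality equations a stationary policy $f^*$ that is undominated among stationary policies. Periodic policies were later treated under a multi-step contraction condition [7].

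Each endpoint of the interval is by now well understood on its own. Tewari and Bartlett [13] treat the pessimistic and the optimistic criteria. The worst-case problem is developed without irreducibility in [6, 14, 15]. The two endpoints are considered together in [1, 11], for stationary policies and discounted rewards. Multi-objective average-reward theory [2] does not apply, because the two endpoints arise from different transition laws.

We extend the existence theorem of [12] to the full class of Markov policies defined there, weaken its assumption, and determine all maximal intervals (Theorem 4.1). We also examine when $f^*$ itself survives the larger competition (Theorem 4.2, Corollary 4.1 and Example 1). The main difficulty is that a time-dependent policy need not forget its initial state, even if every single matrix is primitive.

Let the state space $S$ and the action space $A$ be finite. Put $n=|S|$ and $e=(1,\dots,1)'$, and let $\Delta$ be the set of probability row vectors on $S$. Each pair $(i,a)$ has a reward $r(i,a)\ge0$ and a nonempty compact convex set $q(i,a)\subset\Delta$. The interval sets of [12] are a special case. In proofs we rescale so that $r\le1$. Inequalities and extrema of vectors are componentwise, and $\operatorname{sp}(u)=\max_iu_i-\min_iu_i$.

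Let $F$ be the set of maps $f:S\to A$. Write $r(f)=(r(i,f(i)))_i$, and let $\mathcal Q(f)$ be the set of matrices whose $i$th row lies in $q(i,f(i))$ for each $i$. Put
$$\underline L(f)u=r(f)+\min_{Q\in\mathcal Q(f)}Qu,\qquad \overline L(f)u=r(f)+\max_{Q\in\mathcal Q(f)}Qu,\qquad L_*u=\max_{f\in F}\underline L(f)u .$$
These operators are monotone and commute with adding multiples of $e$.

A *word* is a finite nonempty sequence $w=f_0\cdots f_{T-1}$ in $F$, of length $|w|=T$. By backward induction, its worst and best expected total rewards are
$$\underline R(w)=\underline L(f_0)\cdots\underline L(f_{T-1})0,\qquad \overline R(w)=\overline L(f_0)\cdots\overline L(f_{T-1})0 .$$

A *policy* is a sequence $\pi=(f_0,f_1,\dots)$ in $F$, and $\Pi$ is the set of all policies. We write $\underline v_T(\pi)$ and $\overline v_T(\pi)$ for $\underline R$ and $\overline R$ of its first $T$ terms. A *scenario* for $\pi$ is a sequence $\sigma=(Q_t)$ with $Q_t\in\mathcal Q(f_t)$. It determines the state process $(X_t)$ and the total reward
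$$J_T(\pi,\sigma)=\sum_{t<T}Q_0\cdots Q_{t-1}r(f_t).$$
The average reward of $\pi$ is $v(\pi)=[\underline v(\pi),\overline v(\pi)]$, where
$$\underline v(\pi)=\inf_\sigma\liminf_{T\to\infty}\frac{J_T(\pi,\sigma)}T,\qquad \overline v(\pi)=\sup_\sigma\limsup_{T\to\infty}\frac{J_T(\pi,\sigma)}T.\tag{1.1}$$
The criterion of [12] is the set-theoretic lower limit
$$v^\circ(\pi)=\Big[\limsup_{T\to\infty}\underline v_T(\pi)/T,\ \liminf_{T\to\infty}\overline v_T(\pi)/T\Big].\tag{1.2}$$
For a non-stationary policy this set can be empty, which is why we use (1.1). The two criteria agree for periodic policies (Lemma 2.4) and for the optimal policies constructed below. Optimality with respect to (1.2) is asserted only where we say so.

Intervals are ordered by $[x,y]\ge[x',y']$ if $x\ge x'$ and $y\ge y'$. Vectors of intervals are ordered componentwise, and $>$ means $\ge$ and $\ne$.

**Definition** A policy $\pi^*$ is *average-optimal in $\Pi$* if no $\pi\in\Pi$ satisfies $v(\pi)>v(\pi^*)$.

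Section 2 states the assumption and collects standard facts. Section 3 shows that the average rewards of all policies lie in one convex subset of the plane. Section 4 contains the optimality theorems and the examples.

## 2 Assumption and preliminary lemmas

Draw an edge $i\to j$ if $p_j>0$ for some $a\in A$ and some $p\in q(i,a)$. Let $S_0$ be the set of states that are accessible from every state in this graph.

**Assumption B**

- **(B1)** (weak communication) For every $f\in F$ and $Q\in\mathcal Q(f)$, the recurrent states of $Q$ belong to $S_0$.
- **(B2)** (constant worst-case gain) There is a number $g$ such that $L_*^T0/T\to ge$.

Call the model *unichain* if every $Q\in\mathcal Q(f)$, $f\in F$, has a single recurrent class. The irreducible models of [12] are unichain. Assumption B also admits matrices with several recurrent classes.

**Lemma 2.1** (cf. [12, 14]) *Let the model be unichain. Let $H$ be either $L_*$ or the operator $u\mapsto\max_{f\in F'}\overline L(f)u$, where $F'$ is a product of nonempty subsets of $A$. Then $ce+h=Hh$ has a solution $(c,h)\in\mathbb R\times\mathbb R^n$. Moreover, Assumption B holds.*

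*Proof.* For $0<\beta<1$ let $u_\beta=H(\beta u_\beta)$ be the discounted fixed point. Put $c_\beta=(1-\beta)\min_iu_\beta(i)\in[0,1]$ and $h_\beta=u_\beta-(\min_iu_\beta(i))e$. Then
$$c_\beta e+h_\beta=H(\beta h_\beta)=r(f_\beta)+\beta Q_\beta h_\beta$$
for some $f_\beta\in F$ and $Q_\beta\in\mathcal Q(f_\beta)$.

Suppose $h_\beta$ is unbounded as $\beta\to1$. Dividing by its norm and passing to a subsequence gives a nonconstant vector $u$ with $u=Qu$, for some $Q\in\mathcal Q(f)$. This is impossible for a unichain matrix. Hence $(c_\beta,h_\beta)$ has a limit point, and it solves the equation.

For $H=L_*$ the solution gives $L_*^T0=Tce+O(1)$, which is (B2). A recurrent state of a unichain matrix is accessible from every state, which is (B1). ∎

From here until the end of the proof of Theorem 4.1, Assumption B is in force. The set $S_0$ is then nonempty, closed and strongly connected. Let $d$ be its period.

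**Lemma 2.2** *As $t\to\infty$, $\Pr(X_t\notin S_0)\to0$ uniformly over initial states, policies and scenarios.*

*Proof.* Put $D_0=S\setminus S_0$. Let $D_{m+1}$ be the set of $i\in D_0$ for which $p(D_m)=1$ for some $a$ and some $p\in q(i,a)$. These sets decrease, so $D_n=D_{n+1}$. If $D_n$ were nonempty, it would be closed under some $Q\in\mathcal Q(f)$, contrary to (B1).

So no choice of actions and rows keeps the process outside $S_0$ for $n$ steps with probability one. By compactness, $\Pr(X_n\notin S_0)$ is bounded away from 1. Since $S_0$ is closed, iteration gives the claim. ∎

A scenario is *adaptive* if the row used at each step may depend on the whole past. For a fixed policy and initial law, adaptivity adds nothing to the laws of the individual $X_t$. Indeed, replace the row used at time $t$ by its conditional expectation given $X_t$, which is admissible by convexity (cf. [3]). We therefore use adaptive scenarios freely.

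A *block model* is a family $\Psi=(\Psi(j))_{j\in S}$ of nonempty compact convex subsets of $[0,1]\times\Delta$. Choosing $(c,p)\in\Psi(j)$ at state $j$ yields reward $c$ and next-state law $p$. A *selection* of $\Psi$ is a vector $c$ and a stochastic matrix $P$ with $(c_j,P_{j\cdot})\in\Psi(j)$ for all $j$. As above, for a fixed initial law, history-dependent choices can be replaced by a sequence of selections.

We give $[0,1]\times\Delta$ the metric $|c-c'|+\|p-p'\|_1$. Block models form a compact metric space under the maximum over $j$ of the Hausdorff distances.

The next lemma is a form of the uniform value theorem for finite state spaces [5, 10]. We include a short proof.

**Lemma 2.3** *For a block model $\Psi$, put $m_N=\min\sum_{l<N}P_0\cdots P_{l-1}c_l$, the minimum being over sequences of selections $(c_l,P_l)$.*

1. *The limit $\gamma=\lim_N m_N/N$ exists, and $\gamma_j=\min_{(c,p)\in\Psi(j)}p\gamma$ for all $j$.*
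2. *For every $\mu\in\Delta$ and $\varepsilon>0$, some sequence of selections satisfies*
$$\limsup_{N\to\infty}\frac1N\sum_{l<N}\mu P_0\cdots P_{l-1}c_l\le\mu\gamma+\varepsilon .$$

*Proof.* Define $\gamma_j$ as the infimum, over history-dependent choices, of the upper limit of the expected average reward from $j$. Then (2) holds and $\limsup m_N/N\le\gamma$. Conditioning on the first step shows that $\gamma\le P\gamma$ for every selection.

Fix $j$, and let $\mu_0,\dots,\mu_N$ be the laws of the process started at $j$ under an optimal $N$-step sequence. Put $\nu_N=N^{-1}\sum_{l<N}\mu_l$. At each state $k$, average the $N$ choices with weights proportional to $\mu_l(k)$, choosing arbitrarily if all these weights vanish. This gives a selection $(c^{(N)},P^{(N)})$ with
$$\nu_Nc^{(N)}=m_N(j)/N,\qquad \nu_NP^{(N)}-\nu_N=(\mu_N-\mu_0)/N,\qquad \nu_N\gamma\ge\gamma_j .$$
Along a suitable subsequence we obtain $\nu$ and a selection $(c,P)$ with $\nu P=\nu$, $\nu\gamma\ge\gamma_j$ and $\nu c=\liminf m_N(j)/N$.

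Using $(c,P)$ forever shows that $\gamma\le P^*c$, where $P^*$ is the Cesàro limit of the powers of $P$. Hence $\gamma_j\le\nu P^*c=\nu c$, and so $m_N/N\to\gamma$. Finally, divide $m_{N+1}(j)=\min_{(c,p)\in\Psi(j)}(c+pm_N)$ by $N$ and let $N\to\infty$. ∎

For a word $w$, let $\Psi_w(j)$ be the set of pairs
$$\big(\text{expected total reward of }w\text{ divided by }|w|,\ \ \text{law of }X_{|w|}\big)$$
produced by adaptive scenarios from $X_0=j$. The possible laws of the whole path form a compact convex set, because each one-step constraint says that a vector of path probabilities lies in the closed convex cone generated by some $q(i,a)$. The set $\Psi_w(j)$ is a linear image of this set, so $\Psi_w$ is a block model. Running $w^N$ amounts to making $N$ steps in $\Psi_w$.

**Lemma 2.4** *For a periodic policy $\pi=w^\infty$, we have $\underline v_T(\pi)/T\to\underline v(\pi)$ and $\overline v_T(\pi)/T\to\overline v(\pi)$. Thus $v^\circ(\pi)=v(\pi)$.*

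*Proof.* Apply Lemma 2.3 to $\Psi_w$. Since $\underline R(w^N)=|w|m_N$, part (1) gives $\underline v_T(\pi)/T\to\gamma$, and hence $\underline v(\pi)\ge\gamma$. Part (2) gives $\underline v(\pi)\le\gamma$. For the upper endpoint replace $c$ by $1-c$. ∎

## 3 Asymptotic properties of $J_T(\pi,\sigma)$

For a word $w$ put
$$\alpha(w)=\min_i\underline R(w)_i,\qquad \beta(w)=\min_i\overline R(w)_i ,$$
and define
$$\mathcal C=\text{closure of }\ \{(x,y)\in\mathbb R^2:\ x\le\alpha(w)/|w|\text{ and }y\le\beta(w)/|w|\text{ for some word }w\}.$$

**Lemma 3.1** *The set $\mathcal C$ is convex, contains $(g,g)$, and lies in $\{x\le g,\ y\le1\}$. It consists of the points satisfying $\lambda x+(1-\lambda)y\le\rho(\lambda)$ for all $\lambda\in[0,1]$, where*
$$\rho(\lambda)=\lim_{T\to\infty}\frac1T\max_{|w|=T}\{\lambda\alpha(w)+(1-\lambda)\beta(w)\}.$$

*Proof.* Both $\alpha$ and $\beta$ are superadditive under concatenation. Concatenating powers of two words gives convexity. By Fekete's lemma, the limit $\rho(\lambda)$ exists and equals the supremum over $T$. The description of $\mathcal C$ follows by separation, since $\mathcal C$ is closed, convex and closed downwards.

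Finally, $\max_{|w|=T}\alpha(w)=\min_i(L_*^T0)_i$ and $\alpha(w)\le\beta(w)\le|w|$. With (B2), this gives the remaining claims. ∎

We shall show that the endpoints of $v(\pi)_i$ form a point of $\mathcal C$, for every $\pi$ and $i$. To do this, we must convert a policy that performs well from one state into words that perform well from all states.

Fix $\pi=(f_t)$, an initial state $i$ and a scenario $\sigma$, and put $y=\limsup_TJ_T(\pi,\sigma)_i/T$.

**Lemma 3.2** *There are words $w_k$, a block model $\Psi$, a selection $(c,P)$ of $\Psi$ and a law $\mu\in\Delta$ with the following properties. The lengths $|w_k|$ are multiples of $d$ and tend to infinity, $\Psi_{w_k}\to\Psi$, and*
$$\mu P=\mu,\qquad \mu c=y,\qquad \mu\gamma\ge\underline v(\pi)_i ,$$
*where $\gamma$ is the vector of Lemma 2.3 for $\Psi$.*

*Proof.* Choose an infinite set of positive times, all congruent modulo $d$, along which $J_t(\pi,\sigma)_i/t\to y$ and the law of $X_t$ converges to some $\mu$.

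For $s<t$ in this set, let $\theta(s,t)$ consist of the block model of $f_s\cdots f_{t-1}$ and the selection of it produced by $\sigma$. These objects lie in a compact metric space. By a diagonal argument, thin out the set of times so that $\theta(s,t)$ has a limit $\theta(s)$ as $t\to\infty$, for every $s$. Thin it out again so that $\theta(s)$ has a limit $\theta=(\Psi,c,P)$.

We can now choose $t_1<t_2<\cdots$ in this set so that $t_{k+1}\ge kt_k$ and $\theta(t_k,t_{k+1})$ is within $2^{-k}$ of $\theta$. Write $\theta(t_k,t_{k+1})=(\Psi_{w_k},c_k,P_k)$, and let $\mu_k$ be the law of $X_{t_k}$. Then
$$\mu_{k+1}=\mu_kP_k,\qquad J_{t_{k+1}}(\pi,\sigma)_i=J_{t_k}(\pi,\sigma)_i+(t_{k+1}-t_k)\mu_kc_k .$$
Letting $k\to\infty$ gives $\mu P=\mu$ and $\mu c=y$.

Let $\varepsilon>0$. Take selections $(\tilde c_l,\tilde P_l)$ of $\Psi$ as in Lemma 2.3(2), and put $a_l=\mu\tilde P_0\cdots\tilde P_{l-1}\tilde c_l$. Then $\liminf_l a_l\le\mu\gamma+\varepsilon$. Fix $k$ with $\|\mu_k-\mu\|_1+\sum_{m\ge k}2^{-m}\le\varepsilon$.

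Define an adaptive scenario for $\pi$ as follows. It agrees with $\sigma$ until time $t_k$. During $w_{k+l}$ it realizes a selection of $\Psi_{w_{k+l}}$ that is within $2^{-k-l}$ of $(\tilde c_l,\tilde P_l)$ in every row.

Stochastic matrices do not increase $\ell^1$ distances between laws, so the errors at most add up. The expected average reward during $w_{k+l}$ is therefore at most $a_l+\varepsilon$. Since $t_m/t_{m+1}\to0$, the expected average over the whole horizon $t_{k+l+1}$ is at most $a_l+\varepsilon+o(1)$. Hence $\underline v(\pi)_i\le\mu\gamma+2\varepsilon$. ∎

Let $K$ be a recurrent class of $P$, with invariant law $\nu_K$. Since $\gamma\le P\gamma$, the vector $\gamma$ is constant on $K$. Denote this constant by $\xi=\xi_K$, and put $\eta=\eta_K=\nu_Kc$.

We have $\underline R(w_k)\le L_*^{|w_k|}0$. By (B2), $\Psi$ therefore has a selection whose rewards are all at most $g$, so
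$$\xi\le g .$$
By Lemma 2.2, every row of $P$ is carried by $S_0$. Since $d$ divides each $|w_k|$, the matrix $P$ preserves the cyclic classes of $S_0$. Thus $K$ lies in one of them. We number the classes $S^0,\dots,S^{d-1}$ in cyclic order, with $K\subset S^0$.

The next four lemmas show that $(\xi,\eta)\in\mathcal C$.

**Lemma 3.3** *For every $\delta>0$ there are arbitrarily long words $W$, of length divisible by $d$, such that:*

- *(a) $\underline R(W)\ge|W|(\gamma-\delta e)$;*
- *(b) $\big|\min_{(c',p)\in\Psi_W(j)}p\gamma-\gamma_j\big|\le\delta$ for all $j\in S$;*
- *(c) for each $j\in K$, some $(c',p)\in\Psi_W(j)$ has $c'\ge\eta-\delta$ and $p(K)\ge1-\delta$.*

*Proof.* Choose $M$ such that $m_M/M\ge\gamma-\frac\delta2e$, and such that $M^{-1}\sum_{l<M}P^lc\ge\eta-\frac\delta2$ on $K$. Over $M$ steps of $\Psi$, the least expected terminal value of $\gamma$ is exactly $\gamma$, by Lemma 2.3(1). Also, $P$ never leaves $K$.

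Let $\delta_k$ be the distance between $\Psi_{w_k}$ and $\Psi$. Any $M$ successive selections in one of these models can be matched in the other so that the average rewards and the terminal laws each differ by at most $M\delta_k$. Hence $W=w_k^M$ works for all large $k$. ∎

The word $W$ may perform badly from states where $\gamma$ is small. We now repair this while keeping most of the best-case reward from $K$. The two thresholds in the proof play the same role as in Doob's upcrossing inequality.

**Lemma 3.4** *For every $\varepsilon\in(0,1)$ there are arbitrarily long words $V$ with*
$$\underline R(V)_j\ge(\xi-5\varepsilon)|V|\quad(j\in S),\qquad \overline R(V)_j\ge(\eta-4\varepsilon)|V|\quad(j\in K).$$

*Proof.* Fix an integer $N\ge2/\varepsilon^2$ and put $\delta=\varepsilon^2/N$. Take $W$ from Lemma 3.3, of length $\ell$ so large that $L_*^\ell0\ge\ell(g-\varepsilon)e$. Let $W'$ be a word of length $\ell$ with $\underline R(W')=L_*^\ell0$.

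Put $T=N\ell$, and write $W^N=\phi_0\cdots\phi_{T-1}$ and $(W')^N=\phi'_0\cdots\phi'_{T-1}$. We call the time intervals $[m\ell,(m+1)\ell)$ *blocks*. Define
$$u_T=\gamma,\qquad u_t=\min_{Q\in\mathcal Q(\phi_t)}Qu_{t+1}\quad(0\le t<T).$$
Then $0\le u_t\le e$. As long as the rules $\phi_t$ are used, $u_t(X_t)$ is a submartingale under every adaptive scenario. By (b),
$$\|u_{m\ell}-\gamma\|_\infty\le N\delta=\varepsilon^2\qquad(0\le m\le N).\tag{3.1}$$

Call $(t,j)$ *protected* if $u_t(j)\ge\xi-\varepsilon$. At a protected pair allow only the action $\phi_t(j)$, and elsewhere allow every action. Put $z_T=0$ and
$$z_t(j)=\max_{a\text{ allowed at }(t,j)}\Big\{r(j,a)+\min_{p\in q(j,a)}pz_{t+1}\Big\}.$$
Let $V$ be a word of maximizing actions. Then $|V|=T$ and $\underline R(V)=z_0$.

*The lower endpoint.* Consider any history-dependent rule that uses only allowed actions. Against rows that minimize $pz_{t+1}$, its expected total reward is at most $z_0$. It is therefore enough to find one such rule that earns at least $(\xi-5\varepsilon)T$ from every state against every adaptive scenario.

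Our rule has two modes and is initially in mode II. At each time $t$ it first updates its mode:

- it passes to mode I if $u_t(X_t)\ge\xi-\varepsilon$;
- it passes to mode II if $u_t(X_t)<\xi-2\varepsilon$;
- otherwise it keeps its mode.

It then uses $\phi_t$ in mode I and $\phi'_t$ in mode II. These actions are allowed.

Condition on the past at the start of a spell in mode I, and let $p$ be the probability that this spell ends before time $T$. If $p>0$, then $\xi-2\varepsilon>0$, and optional stopping gives
$$\xi-\varepsilon\le p(\xi-2\varepsilon)+(1-p)\le\xi-2\varepsilon+(1-p).$$
So $p\le1-\varepsilon$ in all cases. The expected number of spells in mode I is thus at most $1/\varepsilon$, and the expected number of mode changes is at most $2/\varepsilon$.

Now condition on the past at the start of a block, after the update at that time. Suppose the current mode were kept throughout the block.

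- In mode I, (3.1) shows that $\gamma\ge\xi-3\varepsilon$ at the current state. By (a), the block would earn at least $\ell(\xi-4\varepsilon)$ in expectation under every scenario.
- In mode II, it would earn at least $\ell(g-\varepsilon)\ge\ell(\xi-\varepsilon)$.

The actual process can be coupled with this one so that they agree until the first mode change inside the block. The actual expected reward of the block is therefore at least $\ell(\xi-4\varepsilon)$ minus $\ell$ times the probability of such a change. Summing over the blocks gives at least
$$T(\xi-4\varepsilon)-2\ell/\varepsilon\ge T(\xi-5\varepsilon).$$

*The upper endpoint.* Start at $j\in K$ and run $W^N$, using the scenario of (c) in each block that begins in $K$. With probability at least $1-\varepsilon^2$, all of $X_0,X_\ell,\dots,X_T$ lie in $K$. The expected total reward is at least $T(\eta-\delta-\varepsilon^2)\ge T(\eta-2\varepsilon)$.

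Let $\tau$ be the first $t<T$ at which $(t,X_t)$ is unprotected, with $\tau=T$ if there is none. Put $p=\Pr(\tau<T)$. Since $u_T=\xi$ on $K$, (3.1) and optional stopping give
$$\xi-\varepsilon^2\le u_0(j)\le E\,u_\tau(X_\tau)\le p(\xi-\varepsilon)+(1-p)\xi+\varepsilon^2 .$$
Hence $p\le2\varepsilon$. Before time $\tau$, the words $V$ and $W^N$ choose the same actions. With the same scenario up to $\tau$, the word $V$ earns at least $T(\eta-2\varepsilon)-Tp\ge T(\eta-4\varepsilon)$. ∎

Next we steer the process into $K$ at a prescribed time. This is a limit-sure synchronization problem in the sense of [4].

**Lemma 3.5** *For every $\varepsilon>0$ there are a word $Z$ and a scenario under which $\Pr(X_{|Z|}\in K\mid X_0=j)\ge1-\varepsilon$ for all $j\in S^0$.*

*Proof.* For $m$ divisible by $d$ and $j\in S^0$, let $p_m(j)$ be the largest value of $\Pr(X_m\in K\mid X_0=j)$ over words and scenarios. By backward induction, one word and one scenario attain it for all $j$.

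In $d$ steps the process moves from $S^0$ to $S^0$, so $\max_jp_m(j)$ is nonincreasing in $m$. By Lemma 3.3(c), for every $\delta$ it is at least $1-\delta$ for arbitrarily large $m$. Hence $\max_jp_m(j)=1$ for every such $m$.

There is a multiple $N$ of $d$ such that any ordered pair of states in $S^0$ is joined by a path of length $N$. Each of these finitely many paths can be followed with probability at least some $\kappa>0$, under a suitable word and scenario. Aiming first at a state where $p_m=1$ gives
$$1-\min_jp_{m+N}(j)\le(1-\kappa)\big(1-\min_jp_m(j)\big).$$
Iterating this inequality proves the lemma. ∎

**Lemma 3.6** $(\xi,\eta)\in\mathcal C$.

*Proof.* Fix $\varepsilon\in(0,1)$ and take $V$ and $Z$ from Lemmas 3.4 and 3.5. Rewards are nonnegative, so for $j\in S^0$
$$\underline R(ZV)_j\ge(\xi-5\varepsilon)|V|,\qquad \overline R(ZV)_j\ge(\eta-5\varepsilon)|V|.\tag{3.2}$$

For $j\in S^b$, define the *delay* of $(t,j)$ as the residue $s\in\{0,\dots,d-1\}$ of $t-b$ modulo $d$. The delay is constant along every trajectory in $S_0$, and a trajectory with delay $s$ is in $S^0$ at time $s$.

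Define a word $Y$ of length $|ZV|+d$ as follows. At a pair $(t,j)$ with delay $s$ and $0\le t-s<|ZV|$, use the action that $ZV$ prescribes at $(t-s,j)$. Elsewhere use any action. Trajectories with different delays never meet, so $Y$ satisfies the bounds (3.2) for every $j\in S_0$.

By Lemma 2.2 there is a word $Z'$ after which the state lies in $S_0$ with probability at least $1-\varepsilon$, whatever the initial state and scenario. Then
$$\alpha(Z'Y)\ge(\xi-6\varepsilon)|V|,\qquad \beta(Z'Y)\ge(\eta-6\varepsilon)|V|.$$
The words $Z$ and $Z'$ do not depend on $V$. Let $|V|\to\infty$ and then $\varepsilon\to0$. ∎

**Theorem 3.1** *Under Assumption B, $(\underline v(\pi)_i,\overline v(\pi)_i)\in\mathcal C$ for all $\pi\in\Pi$ and $i\in S$.*

*Proof.* Fix a scenario $\sigma$ and use the notation above. The invariant law $\mu$ equals $\sum_K\mu(K)\nu_K$, where $K$ runs over the recurrent classes of $P$. By Lemmas 3.1 and 3.6,
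$$(\mu\gamma,\mu c)=\sum_K\mu(K)(\xi_K,\eta_K)\in\mathcal C .$$
Lemma 3.2 now gives $(\underline v(\pi)_i,y)\in\mathcal C$. Take the supremum of $y$ over $\sigma$ and use that $\mathcal C$ is closed. ∎

## 4 Average-optimal policies

Let $\Gamma$ be the set of maximal points of $\mathcal C$. Since $\mathcal C$ is nonempty, closed and bounded above, each of its points lies below a point of $\Gamma$. By Lemma 3.1, $\Gamma$ is a concave arc or a single point, and it contains a point with first coordinate $g$.

**Theorem 4.1** *Suppose that Assumption B holds, as it does in every unichain model.*

1. *For each $(x,y)\in\Gamma$ there is $\pi^*\in\Pi$ with $v(\pi^*)=v^\circ(\pi^*)=[xe,ye]$. This value is also a limit of values of periodic policies.*
2. *Every such $\pi^*$ is average-optimal in $\Pi$. More strongly, if $\pi\in\Pi$ satisfies $v(\pi)_i\ge[x,y]$ at some state $i$, then $v(\pi)_i=[x,y]$.*
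3. *For every $\pi\in\Pi$ and $i\in S$ there is $(x,y)\in\Gamma$ with $v(\pi)_i\le[x,y]$.*

*Thus, for each initial state, the maximal intervals attainable in $\Pi$ are exactly the $[x,y]$ with $(x,y)\in\Gamma$. In particular, some average-optimal policy has the best possible lower endpoint $ge$.*

*Proof.* Parts (2) and (3) follow from Theorem 3.1.

For (1), choose words $w_m$ with $\alpha(w_m)/|w_m|\ge x-1/m$ and $\beta(w_m)/|w_m|\ge y-1/m$. By superadditivity and Lemma 2.4,
$$\underline v(w_m^\infty)\ge(x-1/m)e,\qquad \overline v(w_m^\infty)\ge(y-1/m)e .$$
For each $i$, every limit point of $(\underline v(w_m^\infty)_i,\overline v(w_m^\infty)_i)$ lies above $(x,y)$, and lies in $\mathcal C$ by Theorem 3.1. By maximality it equals $(x,y)$. Hence $v(w_m^\infty)\to[xe,ye]$.

By Lemma 2.4, we may replace each $w_m$ by a high power of itself so that
$$\underline R(w_m)/|w_m|\to xe,\qquad \overline R(w_m)/|w_m|\to ye .$$
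Put $\pi^*=w_1^{n_1}w_2^{n_2}\cdots$ with $n_m=m|w_{m+1}|$. At horizon $T$, the last incomplete word has length $o(T)$. Adding the bounds for the complete words gives
$$\underline v_T(\pi^*)=Txe+o(T),\qquad \overline v_T(\pi^*)=Tye+o(T).$$
The scenario that minimizes the reward of each word separately has $J_T/T\to xe$. The one that maximizes it has $J_T/T\to ye$. So both (1.1) and (1.2) equal $[xe,ye]$. ∎

**Remark 4.1** Assumption B is necessary for a state-independent frontier, in the following sense. Fix the sets $q(i,a)$. If conclusions (1) and (3) hold for every reward function, then Assumption B holds for every reward function.

For (B1), let $r$ be the indicator of a recurrent class of some $Q\in\mathcal Q(f)$. Then $\overline v(f^\infty)=1$ on this class, so some policy has upper endpoint $e$. The class is therefore accessible from every state.

For (B2), we use the known fact that, for any compact sets $q(i,a)$, the vector $L_*^T0/T$ converges to a limit $g^*$ that equals $\underline v(f^\infty)$ for some $f\in F$ ([6] and [15, Section 3]). Conclusions (1) and (3) then give $g^*\ge(\max_ig^*_i)e$.

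**Remark 4.2** Suppose in addition to Assumption B that the spans of $\underline R(w)$ and $\overline R(w)$ are bounded by a constant $D$ independent of $w$, as under uniform scrambling. Then $(\underline v_T(\pi)_i-D,\ \overline v_T(\pi)_i-D)/T\in\mathcal C$ by the definition of $\mathcal C$. Hence Theorem 4.1 also holds with competitors valued by (1.2). Example 1 shows that primitivity alone does not bound these spans.

We now return to the stationary policy of [12]. Let the model be unichain. By Lemma 2.1 we can solve the left side equation
$$g+\underline h_i=\max_{a\in A}\Big\{r(i,a)+\min_{p\in q(i,a)}p\underline h\Big\}\qquad(i\in S).\tag{4.1}$$
Let $A_i$ be its set of maximizers at $i$, and put $F_*=\prod_iA_i$. We can then solve the right side equation
$$\overline g+\overline h_i=\max_{a\in A_i}\Big\{r(i,a)+\max_{p\in q(i,a)}p\overline h\Big\}\qquad(i\in S).\tag{4.2}$$
Let $f^*$ choose maximizers in (4.2). Iterating the two equations gives $v(f^*)=v^\circ(f^*)=[ge,\overline ge]$.

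For each $(i,a)$ fix a row that minimizes $p\underline h$ over $q(i,a)$. Let $\underline P(f)\in\mathcal Q(f)$ be the matrix formed from these rows, and put $\sigma_\pi=(\underline P(f_t))_t$ for $\pi=(f_t)$.

**Theorem 4.2** *Let the model be unichain. Suppose that, for some $N$, every product of $N$ matrices from $\{\underline P(f):f\in F_*\}$ is positive. Then there are constants $\kappa,\kappa'>0$ such that*
$$\overline v_T(\pi)_i-T\overline g\le\kappa\big(Tg-J_T(\pi,\sigma_\pi)_j\big)+\kappa'\tag{4.3}$$
*for all $\pi\in\Pi$, $T\ge1$ and $i,j\in S$. Moreover, $f^*$ is average-optimal in $\Pi$ under both (1.1) and (1.2).*

*Proof.* Call an action outside $A_i$ *bad* at $i$. Choose $\zeta>0$ so that every bad action falls short of the maximum in (4.1) by at least $\zeta$. Let $\delta>0$ be the least entry of the products in the hypothesis. Let $b$ be the number of $t<T$ with $f_t\notin F_*$.

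Take such a time $t\ge N$, and a state $k$ at which $f_t$ is bad. Replace the bad actions in $f_{t-N},\dots,f_{t-1}$ by actions from the sets $A_i$. Under the matrices $\underline P$, the modified process is at $k$ at time $t$ with probability at least $\delta$. From time $t-N$, the original process can be coupled to agree with it until a bad action is used. So under $\sigma_\pi$, a bad action is used during $[t-N,t]$ with probability at least $\delta$.

Each time lies in at most $N+1$ of these windows. The expected number of bad actions before time $T$ is thus at least $\delta(b-N)/(N+1)$. Summing (4.1) along the process gives
$$J_T(\pi,\sigma_\pi)_j\le Tg+\operatorname{sp}(\underline h)-\zeta\delta\,\frac{b-N}{N+1}.\tag{4.4}$$

On the other hand, $\overline L(f)\overline h\le\overline h+\overline ge$ for $f\in F_*$, and $\overline L(f)\overline h\le\overline h+(1+\operatorname{sp}(\overline h))e$ for every $f$. Since $\overline g\ge0$,
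$$\overline v_T(\pi)_i\le T\overline g+\operatorname{sp}(\overline h)+(1+\operatorname{sp}(\overline h))\,b .$$
Eliminating $b$ proves (4.3).

By (4.4), no lower endpoint exceeds $g$ under either criterion. If $\underline v(\pi)_j=g$, then $J_T(\pi,\sigma_\pi)_j/T\to g$, and (4.3) gives $\overline v(\pi)\le\overline ge$. If $\limsup_T\underline v_T(\pi)_j/T=g$, the same convergence holds along a subsequence, and (4.3) gives $\liminf_T\overline v_T(\pi)/T\le\overline ge$. So $f^*$ is undominated under both criteria. ∎

**Corollary 4.1** *Suppose that every $Q\in\mathcal Q(f)$, $f\in F$, is primitive, that is, has a positive power. Then for Lebesgue-almost every reward function, $f^*$ is average-optimal in $\Pi$ under both (1.1) and (1.2).*

*Proof.* If all the $A_i$ are singletons, Theorem 4.2 applies. We show that this is so for almost every $r$.

Let $\nu_Q$ be the invariant law of $Q$. By compactness, its entries have a positive lower bound $\nu_0$ that does not depend on $Q$. Equation (4.1) gives
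$$g=\max_{f\in F}\ \min_{Q\in\mathcal Q(f)}\nu_Qr(f),$$
and every $f\in F_*$ attains the maximum. So $g$ is a nondecreasing Lipschitz function of $r$. By Rademacher's theorem it is differentiable almost everywhere.

Suppose $A_i$ contains two distinct actions $a$ and $a'$, with $r(i,a)>0$. Lowering $r(i,a)$ leaves $g$ unchanged, since $a'$ can be used. Raising it by $\varepsilon$ raises $g$ by at least $\nu_0\varepsilon$. So $g$ is not differentiable at $r$. ∎

The first example shows that the exceptional reward functions in Corollary 4.1 do occur, and that Theorem 4.1 needs non-periodic policies.

**Example 1** Let $S=\{0,1,2,3\}$. From each $j\in\{1,2,3\}$ the process moves to $j-1$ whatever the action, with rewards $0,2,1$ respectively. State 0 has four actions. The parameter $\theta$ may take any value in $[0,\frac14]$ at each step.

| action | reward | to 0 | to 1 | to 2 | to 3 |
|---|---|---|---|---|---|
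| $a$ | $1$ | $\frac12$ | $0$ | $0$ | $\frac12$ |
| $b$ | $1$ | $0$ | $0$ | $\frac12$ | $\frac12$ |
| $a'$ | $1.05$ | $\frac12-\theta$ | $\theta$ | $0$ | $\frac12$ |
| $b'$ | $1.07$ | $0$ | $\theta$ | $\frac12-\theta$ | $\frac12$ |

These are interval sets as in [12]. Every matrix contains the cycle $0\to3\to2\to1\to0$ and a cycle of length 1 or 3, so it is primitive.

Equation (4.1) is solved by $g=1$ and $\underline h=(0,-1,0,0)'$, with $A_0=\{a,b\}$. Summing along the process gives
$$J_T=T+E\sum_{t<T}z_t+O(1).$$
Here $z_t=0.05-\theta$ when $a'$ is used at state 0, $z_t=0.07-\theta$ when $b'$ is used there, and $z_t=0$ otherwise. In particular $v(f^*)=[e,e]$. The table also gives
$$z_t\le0.02\,\big(1+E[X_{t+1}\mid X_t]-X_t\big),$$
with equality outside state 0 and for primed actions with $\theta=0$. Hence $J_T\le1.02\,T+O(1)$, with equality if only primed actions are used at state 0 and $\theta=0$.

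Let $\pi^0$ use $a,b,a',b'$ at times congruent to $0,1,2,3$ modulo 4. Call $t+X_t \bmod 4$ the *phase*. The set of phases $\{0,1\}$ is never left, and only unprimed actions are used in it. In phases $\{2,3\}$ only primed actions are used, and this set is left exactly when a transition $0\to1$ occurs.

That transition therefore occurs at most once, so the expected sum of the values of $\theta$ met by the process is at most 1. It follows that
$$v(\pi^0)_0=v(\pi^0)_1=[1,1],\qquad v(\pi^0)_2=v(\pi^0)_3=[1,\,1.02].$$
Thus $\pi^0$ dominates $f^*$ under both criteria. By Theorems 3.1 and 4.1, $\Gamma=\{(1,1.02)\}$, and the average-optimal policies in $\Pi$ are exactly those with value $[e,1.02e]$.

None of them is eventually periodic. Suppose $\pi$ eventually has period $m$. Under the scenario $\theta\equiv\frac14$, the pair $(t\bmod m,X_t)$ is eventually a homogeneous Markov chain, and all its recurrent classes have average reward at most 1. Fix one such class.

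The paths that always jump from 0 to 3 cover all pairs $(t,j)$, and their probabilities do not depend on the scenario. So from some initial state $i$ the class is reached, by a fixed time, with a probability bounded below over all scenarios.

- If the class uses a primed action at state 0, its average reward under $\theta\equiv\frac14$ is below 1. Then $\underline v(\pi)_i<1$.
- If it does not, it is closed and has average reward 1 under every scenario. Then $\overline v(\pi)_i<1.02$.

The second example shows that existence in $\Pi$ can fail without Assumption B.

**Example 2** Let $S=\{c,u,s,\top,\bot\}$. The states $\top$ and $\bot$ are absorbing. The reward is 1 at $\top$ and 0 elsewhere. State $c$ has three actions:

- $\mathsf W$: move to $\top$ with a probability in $[0,\frac12]$, and otherwise stay;
- $\mathsf H$: stay with probability $\frac12$, and move to each of $\top,\bot$ with probability $\frac14$;
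- $\mathsf G$: move according to an arbitrary law on $\{\top,\bot\}$.

From $u$ the process moves according to an arbitrary law on $\{c,\top\}$. At $s$ one may stay, or *leave* according to an arbitrary law on $\{c,\bot\}$. Average rewards are probabilities of absorption at $\top$. The extreme scenarios do not depend on the horizon, so (1.1) and (1.2) agree.

Fix a policy, and let $[x_t,y_t]$ be its value when started at $c$ at time $t$. Let $m_t\le\infty$ be the number of $\mathsf H$'s prescribed at $c$ from time $t$ until the next $\mathsf G$. Then $x_t=\frac12(1-2^{-m_t})$, and $y_t=1$ if and only if $m_t=0$. The values at $c,u,s$ are
$$[x_0,y_0],\qquad[x_1,1],\qquad[0,z],$$
where $z=y_\tau$ if the policy first leaves $s$ at time $\tau-1$, and $z=0$ if it never leaves.

If $y_0=1$, then $x_0=0$, and we put $\mathsf E=\mathsf G$. If $y_0<1$, we put $\mathsf E=\mathsf W$.

*Case $z<1$.* Use $\mathsf E\,\mathsf W^N\mathsf H\mathsf H\cdots$ at $c$, and leave $s$ at once. The new policy has $x_1=\frac12$ and $z\ge1-2^{-N}$. Its value at $c$ is unchanged if $\mathsf E=\mathsf G$, and at least $[\frac12,1-2^{-N}]$ otherwise.

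*Case $z=1$.* Here $m_\tau=0$, so $m_0$ and $m_1$ are finite and $x_0,x_1<\frac12$. Use $\mathsf E\,\mathsf W^N\mathsf H^N\mathsf G\mathsf G\cdots$ at $c$, and first leave $s$ at time $2N$. The new policy has $z=1$ and $x_1=\frac12(1-2^{-N})$. Its value at $c$ is unchanged if $\mathsf E=\mathsf G$, and at least $[\frac12(1-2^{-N}),1-2^{-N}]$ otherwise.

In both cases the new policy strictly dominates the old one for large $N$. So no policy is average-optimal in $\Pi$.

## References

[1] A. Abate, T. Badings, G. De Giacomo and F. Fabiano, Best-effort policies for robust Markov decision processes, arXiv:2508.07790.

[2] T. Brázdil, V. Brožek, K. Chatterjee, V. Forejt and A. Kučera, Markov decision processes with multiple long-run average objectives, arXiv:1104.3489.

[3] C. Derman and R. E. Strauch, A note on memoryless rules for controlling sequential control processes, Ann. Math. Statist. 37 (1966).

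[4] L. Doyen, T. Massart and M. Shirmohammadi, Limit synchronization in Markov decision processes, arXiv:1310.2935.

[5] E. B. Dynkin and A. A. Yushkevich, *Controlled Markov Processes*, Springer, 1979.

[6] J. Grand-Clément, M. Petrik and N. Vieille, Beyond discounted returns: Robust Markov decision processes with average and Blackwell optimality, arXiv:2312.03618.

[7] M. Hosaka, M. Horiguchi and M. Kurano, Controlled Markov set-chains under average criteria, Appl. Math. Comput. 120 (2001).

[8] M. Hosaka and M. Kurano, A span seminorm approach to controlled Markov set-chains, Chiba University repository.

[9] M. Kurano, J. Song, M. Hosaka and Y. Huang, Controlled Markov set-chains with discounting, J. Appl. Probab. 35 (1998).

[10] J. Renault, Uniform value in dynamic programming, J. Eur. Math. Soc. 13 (2011).

[11] D. Scheftelowitsch, P. Buchholz, V. Hashemi and H. Hermanns, Multi-objective approaches to Markov decision processes with uncertain transition parameters, arXiv:1710.08986.

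[12] J. Song, M. Hosaka and M. Kurano, Controlled Markov set-chains under average criteria, RIMS Kôkyûroku 1043 (1998).

[13] A. Tewari and P. L. Bartlett, Bounded parameter Markov decision processes with average reward criterion, Proc. COLT 2007.

[14] S. Wang and N. Si, Bellman optimality of average-reward robust Markov decision processes with a constant gain, arXiv:2509.14203.

[15] Y. Wang and G. Atia, Vector Bellman theory for multichain robust average-reward Markov decision processes, arXiv:2609.28792.
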